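# Exact triggering thresholds for event-triggered sensor fusion with multisine regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the event-triggered gradient estimator of Méndez-Castillo et al. (2026), a sensor transmits whenever the Gram matrix of its regressor has moved by a fixed threshold. Convergence is known for small thresholds and is observed for far larger ones. We determine the exact set of thresholds for which the noise-free estimator converges from all initial estimates and phases. The result holds for almost every choice of amplitudes when each regressor is a multisine with two or more frequencies, all rationally independent. The estimator is then exponentially stable for every gain, unless all sensors that see some parameter direction can stop transmitting while holding samples blind to it. The same characterization holds for two explicit classes of multisines, and for generic outputs of compact nonlinear exosystems without periodic orbits. It fails for an open set of periodic regressors. The main step uses the Ax–Schanuel theorem to show that aliasing of such a multisine forces a rigid pattern of events.

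## 1. Introduction

Gradient estimators converge exponentially when their regressor is bounded and persistently exciting (PE) (Anderson, 1977). Multisine signals are the classical source of such excitation (Boyd and Sastry, 1986). Over a network, however, the estimator receives only samples of the regressor, and these may miss a parameter direction that the continuous signal excites. This article determines when that happens for a regressor-driven triggering rule.

Méndez-Castillo et al. (2026) introduced the rule and proved exponential convergence for small thresholds. With $N$ sensors and excitation level $m$ on windows of length $T$, their admissible thresholds never exceed $m/(2NT)$. In their example the guarantee covers thresholds of order $10^{-4}$, while simulations converge for thresholds up to $20$. They leave this gap open. Sharper perturbation estimates cannot close it, because at such thresholds the sampling error exceeds the average excitation $m/T$.

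Loss of information under sampling is well understood in other settings. Periodic sampling destroys observability only at pathological periods (Kalman et al., 1963). Irregular sampling preserves it when the samples are dense enough relative to the frequencies present (Wang et al., 2011). Qiu and Xie (2026a,b) study sampling and identifiability from the crossings of prescribed levels. Here, each event depends on the preceding sample, and the event rate can lie arbitrarily far below the Nyquist rate. Transversality methods give identifiability from generic outputs (Aeyels, 1981; Sauer et al., 1991), also under nonuniform sampling (Huke and Broomhead, 2007). They need perturbations that interpolate many points, which the amplitudes of a few tones do not provide.

The closest mathematical work concerns zeros of trigonometric polynomials, viewed as visits of a linear flow to an algebraic hypersurface of a torus (Kurasov and Sarnak, 2020). For Lee–Yang polynomials, Alon and Vinzant (2023, Theorem 1.14) relate gaps that recur with positive frequency to factors that are translates of one another. We adopt this viewpoint. The additional difficulty is that a trigger constrains the values at consecutive events and leaves the gaps free to vary.

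This article makes four contributions.

- We prove that the trigger cannot alias, at any threshold, for almost every multisine with two or more frequencies, all rationally independent. We prove the same for generic outputs of compact exosystems without periodic orbits.
- For rationally independent frequencies, we give two explicit conditions that replace "almost every". One covers regressors with a separate frequency in each entry. The other covers linear filters driven by enough tones.
- For networks of these sensors, we obtain a necessary and sufficient condition on the thresholds for convergence from all initial conditions. It involves neither the gain nor the PE constants.
- We show by examples that periodic regressors, and some exceptional amplitudes, must be excluded.

## 2. Problem Statement

Sensor $i\in\{1,\dots,N\}$ measures $y_i(t)=C_i(t)\theta\in\mathbb R^{p_i}$, where $\theta\in\mathbb R^n$ is unknown. Its regressor is
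$$C_i(t)=F_i(\varphi^i_t(\xi_i)),$$
where $\varphi^i$ is a continuous flow on a compact metric space $\Xi_i$, the map $F_i:\Xi_i\to\mathbb R^{p_i\times n}$ is continuous, and $\xi_i\in\Xi_i$ is the initial state. We omit the index $i$ when discussing one sensor.

The main case is a *multisine*:
$$\Xi=\mathbb R^d/2\pi\mathbb Z^d,\qquad \varphi_t(\phi)=\phi+\omega t,\qquad F(\phi)=A_0+\sum_{j=1}^d\operatorname{Re}\big(A_je^{\mathrm i\phi_j}\big).\tag{1}$$
Here $A_0$ is real and $A_1,\dots,A_d$ are complex. We call the multisine *nonresonant* if $d\ge2$ and $\omega_1,\dots,\omega_d$ are linearly independent over $\mathbb Q$. Different sensors may share frequencies.

Matrix norms are spectral norms, and $^\top$ denotes transposition without conjugation. We write
$$M=F^\top F,\qquad \delta(\xi,\xi')=\|M(\xi)-M(\xi')\|.$$
The goal is to find all thresholds for which the estimator below converges for all initial states and initial estimates.

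## 3. Main results

Given thresholds $\Delta_i>0$ and a gain $\gamma>0$, the scheme of Méndez-Castillo et al. (2026) is
$$\tau^i_0=0,\qquad \tau^i_{k+1}=\inf\big\{t\ge\tau^i_k:\ \|C_i(t)^\top C_i(t)-C_i(\tau^i_k)^\top C_i(\tau^i_k)\|>\Delta_i\big\},\tag{2a}$$
$$\tilde C_i(t)=C_i(\tau^i_k),\qquad \tilde y_i(t)=y_i(\tau^i_k),\qquad t\in[\tau^i_k,\tau^i_{k+1}),\tag{2b}$$
$$\dot{\hat\theta}=-\gamma\,\tilde C^\top(\tilde C\hat\theta-\tilde y).\tag{2c}$$
We have written their rule as a first exit time, with $\inf\emptyset=\infty$. The quantities $\tilde C$ and $\tilde y$ stack the held data. The error $\tilde\theta=\hat\theta-\theta$ obeys $\dot{\tilde\theta}=-\gamma\tilde C^\top\tilde C\tilde\theta$. Uniform continuity of the regressors gives a positive minimum inter-event time.

A sensor that transmits in state $\xi$ never transmits again exactly when $\rho(\xi)\le\Delta$, where
$$\rho(\xi)=\sup_{t\ge0}\delta(\xi,\varphi_t(\xi)).$$
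For a direction $v\neq0$, define the *silence level*
$$r(v)=\begin{cases}0,&\text{if }Fv\text{ vanishes along some forward orbit},\\ \min\{\rho(\xi):F(\xi)v=0\},&\text{otherwise},\end{cases}\tag{3}$$
with $\min\emptyset=\infty$. The minimum is attained because $\rho$ is lower semicontinuous. For a nonresonant multisine all forward orbits are dense, so $\rho(\phi)=\max_\psi\delta(\phi,\psi)$ and $r$ depends only on the range of $F$.

Silence gives a necessary condition for convergence.

**Proposition 1.** *If, for some $\gamma>0$, the error tends to zero for all initial states and estimates, then*
$$\text{for every }v\ne0\text{ there is a sensor }i\text{ with }\Delta_i<r_i(v).\tag{4}$$

*Proof.* Suppose $\Delta_i\ge r_i(v)$ for all $i$. Start each sensor either on an orbit along which $F_iv$ vanishes or at a minimizer in (3). In the latter case it transmits only once. Thus $\tilde C(t)v=0$ for all $t$, and $\tilde\theta\equiv v$ is a solution. ∎

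There is a second possible failure. A sensor may keep transmitting, but only at instants when it is blind to $v$.

**Definition 2.** An *alias* of a sensor consists of a threshold $\Delta>0$, a vector $v$ with $Fv\not\equiv0$, and points $\xi_k=\varphi_{t_k}(\xi_0)$, where $0=t_0<t_1<\cdots$ have bounded increments, such that
$$F(\xi_k)v=0,\qquad \delta(\xi_k,\xi_{k+1})=\Delta\qquad\text{for all }k\ge0.\tag{5}$$
The sensor is *alias-free* if it has no alias.

This property concerns all thresholds, directions and initial states at once. Our first theorem establishes it for four classes.

**Theorem 3.** *A nonresonant multisine (1) is alias-free in each of the following cases.*

- **(A)** *The tuple $(A_0,\dots,A_d)$ lies outside a Lebesgue null set, which depends only on $\omega,p,n$.*
- **(B)** *$F(\phi)=A_0+\sum_jB_j\cos(\phi_j-\beta_j)$ with real matrices $B_j$ and real numbers $\beta_j$.*
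- **(C)** *There is no $v\in\mathbb R^n$ for which exactly one or exactly two of $A_1v,\dots,A_dv$ are nonzero.*

*For nonlinear exosystems the following holds.*

- **(D)** *Let $\Xi\subset\mathbb R^q$ be a compact invariant set of a $C^1$ vector field, containing no nonconstant periodic orbit. Let $F_0:\mathbb R^q\to\mathbb R^{p\times n}$ be $C^1$, and let $K\ge2$ be an integer with $Kp>n+q$. Then $F=F_0+P$ is alias-free for almost every polynomial matrix $P$ of degree less than $K$.*

Case (B) includes every nonresonant multisine in which no frequency occurs in two different entries.

Case (C) applies to linear system identification. Let the regressor be the steady-state response of a stable filter $Q(s)/a(s)$, where $Q$ is a real polynomial matrix of degree at most $\nu$. Let the scalar input have $d$ rationally independent tones with nonzero amplitudes. A nonzero $Q(s)v$ vanishes at no more than $\lfloor\nu/2\rfloor$ of the points $\mathrm i\omega_j$. Hence (C) holds for every such filter once $d\ge\lfloor\nu/2\rfloor+3$.

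To state robustness, call a continuous signal $C_i$ *$\eta$-close to the model* if, for every $s\ge0$, some $\xi\in\Xi_i$ satisfies
$$\|C_i(s+t)-F_i(\varphi^i_t(\xi))\|\le\eta\qquad\text{for }0\le t\le1/\eta.$$
This allows small changes of amplitudes and frequencies, including changes to rational frequencies, and slow phase drift. The measurement remains $y_i=C_i\theta$.

**Theorem 4.** *Let every sensor be alias-free, for instance by Theorem 3. For any thresholds $\Delta_i>0$, the following are equivalent.*

1. *For some $\gamma>0$, the error tends to zero for all initial states $(\xi_1,\dots,\xi_N)$ and all initial estimates.*
2. *For every $\gamma>0$ there are $c,\alpha>0$, independent of the initial conditions, such that $\|\tilde\theta(t)\|\le ce^{-\alpha(t-s)}\|\tilde\theta(s)\|$ for all $t\ge s\ge0$.*
3. *Condition (4) holds.*

*When they hold, there is $\eta>0$ such that statement 2 holds uniformly over all regressors that are $\eta$-close to the model.*

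The condition simplifies in terms of $R_i=\min_\xi\rho_i(\xi)$. For a nonresonant multisine, the triangle inequality gives
$$R=\min_\phi\max_\psi\delta(\phi,\psi)\ \ge\ \tfrac12\max_{\phi,\psi}\delta(\phi,\psi).\tag{6}$$

**Corollary 5.** *Let every sensor be alias-free, and let the aggregate regressor be PE for all initial states.*

- *If $\Delta_i<R_i$ for all $i$, the estimator is exponentially stable for every gain.*
- *If $\sum_ip_i<n$ and $\Delta_i\ge R_i$ for all $i$, it fails to converge from some initial condition.*

*In particular, for one sensor with $p<n$ the exact condition is $\Delta<R$.*

*Proof.* By PE, for each $v\neq 0$ some sensor falls under the second case of (3), so that $r_i(v)\ge R_i$. For the converse, choose minimizers $\xi_i$ of $\rho_i$ and a nonzero $v$ annihilated by every $F_i(\xi_i)$. Then $r_i(v)\le R_i$ for all $i$. Apply Theorem 4. ∎

## 4. Convergence analysis

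We use three standard facts.

**(F1) Ax–Schanuel** (Ax, 1971, Theorem 3). Let $f_1,\dots,f_m$ be complex-valued analytic functions on a connected real-analytic manifold, linearly independent over $\mathbb Q$ modulo constants. Then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m})\ge m+\operatorname{rank}(df_1,\dots,df_m),$$
where the rank is the generic rank.

**(F2) Definable sets** (van den Dries and Miller, 1996). Sets given by first-order formulas in polynomials, and in sines and cosines of bounded arguments, are definable in the o-minimal structure $\mathbb R_{\rm an}$. A definable set has a finite partition into connected analytic manifolds, which can be chosen so that a given definable function is analytic on each piece. A definable family of nonempty sets has a definable selection. The dimension of its union is at most the dimension of the parameter set plus the largest dimension of a member.

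**(F3)** If $X\subset(\mathbb C^*)^d$ is algebraic of complex dimension $m$, then $\{\phi\in\mathbb R^d:e^{\mathrm i\phi}\in X\}$ has real dimension at most $m$. Indeed, a real-analytic submanifold of this set complexifies locally to a complex manifold of the same dimension that is mapped into $X$.

In Lemmas 6–8 we fix a nonresonant multisine and suppose that it has an alias (5). The increments $t_{k+1}-t_k$ lie in an interval $[\underline\tau,\bar\tau]\subset(0,\infty)$.

With $z=e^{\mathrm i\phi}$, taken componentwise, the entries of $F$ and $M$ are Laurent polynomials in $z$. Let $Z_1,\dots,Z_s$ be the irreducible components of dimension $d-1$ of $\{z\in(\mathbb C^*)^d:F(z)v=0\}$. Let $Z_0$ be the union of the other components, so that $\dim Z_0\le d-2$.

For $a,b\ge1$, a *link* from $Z_a$ to $Z_b$ is a connected analytic manifold $U\subset\mathbb R^d$ of dimension $d-1$, with an analytic function $\tau:U\to(0,\infty)$, such that
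$$e^{\mathrm i\phi}\in Z_a,\qquad e^{\mathrm i(\phi+\omega\tau)}\in Z_b,\qquad \delta(\phi,\phi+\omega\tau)=\Delta\tag{7}$$
for all $\phi\in U$, with $\tau=\tau(\phi)$. We first show that a single alias produces such continuous families.

**Lemma 6.** *There is a closed cycle of links.*

*Proof.* Let $P_{ab}$ be the set of $\phi\in[0,2\pi]^d$ that satisfy (7) for some $\tau\in[\underline\tau,\bar\tau]$. It is compact and definable, and by (F3) its dimension is at most $d-1$. If its dimension equals $d-1$, then (F2) provides a link from $Z_a$ to $Z_b$.

Let $\mathcal N\subset\Xi$ be the union of $\{\phi:e^{\mathrm i\phi}\in Z_0\}$ and those $P_{ab}$ of dimension at most $d-2$. The compact set $\mathcal N-[0,(s+1)\bar\tau]\,\omega$ has dimension at most $d-1$, so its complement is open and nonempty. The dense forward orbit of $\xi_0$ enters this complement at some time $t^*\ge0$. It therefore avoids $\mathcal N$ during $[t^*,t^*+(s+1)\bar\tau]$.

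This interval contains $s+1$ consecutive times $t_k$. Each corresponding point lies on some $Z_a$ with $a\ge1$; choose such a label for each point. Consecutive labels $a,b$ are joined by a link, since the first of the two points belongs to $P_{ab}\setminus\mathcal N$. Two of the $s+1$ labels coincide, which gives the cycle. ∎

The next lemma is the key step. It excludes variable inter-event times.

**Lemma 7.** *Let $(U,\tau)$ be a link from $Z_a$ to $Z_b$. If $\tau$ is constant, then $Z_b=e^{\mathrm i\omega\tau}Z_a$. If $\tau$ is not constant, then $Z_a\cap Z_b=\emptyset$.*

*Proof.* If $\tau$ is constant, then $Z_a\cap e^{-\mathrm i\omega\tau}Z_b$ contains $e^{\mathrm iU}$. By (F3) it has dimension $d-1$, and irreducibility gives the claim.

Let $\tau$ be nonconstant, and put $\psi=\phi+\omega\tau(\phi)$. Consider the rational vector space
$$\Lambda=\{(x,x')\in\mathbb Q^d\times\mathbb Q^d:\ x\cdot\phi+x'\cdot\psi\text{ is constant on }U\},\qquad \ell=\dim\Lambda.$$
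Each element of $\Lambda$ gives a relation
$$(x+x')\cdot\phi+(x'\cdot\omega)\tau=\text{const}.$$
If $x+x'=0$, then $x'\cdot\omega=0$ because $\tau$ is nonconstant. Nonresonance then gives $x=x'=0$.

Thus $(x,x')\mapsto x+x'$ sends a basis of $\Lambda$ to rational vectors that are independent over $\mathbb Q$, and hence over $\mathbb R$. The $d+1$ functions $\phi_1,\dots,\phi_d,\tau$ therefore satisfy $\ell$ independent affine relations, and
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\phi,\psi)\le d+1-\ell.$$

Among the $2d$ functions $\mathrm i\phi_j,\mathrm i\psi_j$, choose $2d-\ell$ that are independent over $\mathbb Q$ modulo constants. They span the others modulo constants, so their differentials have rank $\dim U=d-1$. By (F1),
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(e^{\mathrm i\phi},e^{\mathrm i\psi})\ge(2d-\ell)+(d-1)-(d+1-\ell)=2d-2.$$
The pairs $(e^{\mathrm i\phi},e^{\mathrm i\psi})$ are thus Zariski dense in $Z_a\times Z_b$, which is irreducible of dimension $2d-2$.

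By (7), the Laurent polynomial
$$\det\big((M(z)-M(z'))^2-\Delta^2I\big)$$
vanishes on these pairs, and so on all of $Z_a\times Z_b$. At $z=z'$ it equals $(-\Delta^2)^n\ne0$. Hence $Z_a\cap Z_b=\emptyset$. ∎

We now use the form (1) to identify the links that remain. Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$.

**Lemma 8.** *There are $\tau>0$, indices $j\ne l$, and a hyperplane $H=\{\phi:\mathbf k\cdot\phi=h\}$ with $\mathbf k\in\{e_j,\ e_j+e_l,\ e_j-e_l\}$, with the following properties. The vector $Fv$ vanishes on $H$ and on $H+\omega\tau$. The matrix*
$$D(\phi)=M(\phi+\omega\tau)-M(\phi)$$
*has norm $\Delta$ on a nonempty open subset of $H$. Moreover, one of the following holds:*

- **(I)** *$\mathbf k\cdot\omega\tau\in2\pi\mathbb Z$;*
- **(II)** *$\mathbf k=e_j$, $\ \omega_j\tau\notin2\pi\mathbb Z$, and $\omega_l\tau\notin\pi\mathbb Z$.*

*Proof.* Take a nonzero entry of $Fv$, and write it as
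$$g=\alpha_0+\sum_{j\in S}(\alpha_jz_j+\bar\alpha_jz_j^{-1}),\qquad \alpha_j\ne0\ \text{ for }j\in S.$$
It has zeros, so $S\ne\emptyset$. Each $Z_a$ with $a\ge1$ is a component of $\{g=0\}$. We examine the cycle of Lemma 6 in three cases.

*Case 1: $|S|\ge2$ and $g$ is irreducible.* Every link is a loop on $\{g=0\}$. By Lemma 7, $\tau$ is constant and $g(e^{\mathrm i\omega\tau}z)$ is a unit multiple of $g(z)$. These polynomials have the same support, so the unit is a constant. Comparing the coefficients of $z_j$ and $z_j^{-1}$ gives $\omega_j\tau\in\pi\mathbb Z$ for every $j\in S$. This contradicts nonresonance.

*Case 2: $|S|\ge2$ and $g$ is reducible.* Fix $j\in S$. Up to a unit, $g=z_j^2+g_1z_j+c$, where $c\ne0$ is constant and $g_1$ is a Laurent polynomial in the other variables. The extreme coefficients are units. Any factorization into two nonunits therefore has, up to units, the form $(z_j-\mu)(z_j-c/\mu)$, where $\mu$ is a nonzero multiple of a monomial in the other variables.

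Then $g_1=-\mu-c/\mu$ has at most two terms. It follows that $S=\{j,l\}$ and that the components are $\{z_j=c_1z_l\}$ and $\{z_j=c_2/z_l\}$. They intersect, and neither is a translate of the other. By Lemma 7, every link is a loop with constant $\tau$. Its manifold $U$ is open in a hyperplane with $\mathbf k=e_j\pm e_l$, and (I) holds.

*Case 3: $S=\{j\}$.* The components have the form $\{z_j=c\}$. On each link, $\phi_j$ and $\phi_j+\omega_j\tau$ are constant, and so is $\tau$. The sum $\sigma>0$ of these constants around the cycle satisfies $\omega_j\sigma\in2\pi\mathbb Z$.

Fix $l\ne j$. Nonresonance gives $\omega_l\sigma\notin\pi\mathbb Z$, so some link of the cycle has $\omega_l\tau\notin\pi\mathbb Z$. That link satisfies (I) or (II). ∎

Whenever $\|D\|=\Delta$ on a nonempty open subset of $H$, analyticity gives
$$\det(D-\lambda I)\equiv0\ \text{ on }H,\qquad\text{for one of }\lambda=\pm\Delta.\tag{8}$$
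The last lemma counts the conditions that this places on the amplitudes. Let $\mathcal A$ be the set of tuples $(A_0,\dots,A_d)$ with $\operatorname{rank}(A_j^\top A_j)=\min(p,n)$ for all $j\ge1$. It is open and has full measure.

**Lemma 9.** *Fix $H$ and $\tau$ satisfying (I) or (II), a number $\Delta>0$, and a nonempty open set $O\subset H$. Any $C^1$ submanifold of $\mathcal A$ all of whose points satisfy $\|D\|=\Delta$ on $O$ has codimension at least $3$ in case (I), and at least $4$ in case (II).*

*Proof.* Fix a point of the submanifold. In case (I), let $H'=H$, with coordinates $\phi_m$, $m\ne j$. In case (II), let $H'$ be a line parallel to $e_l$ through a point of $O$, with coordinate $\phi_l$.

The entries of $D$ on $H'$ are real trigonometric polynomials, and these form an integral domain. By (8), there is a nonzero vector $u$ of real trigonometric polynomials with $Du=\lambda u$ on $H'$.

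Let $\dot D$ be the derivative of $D$ along a variation of the amplitudes, and let $\mathcal R$ be the real vector space of all resulting functions $u^\top\dot Du$. At each point of $O\cap H'$, the inequality $|u^\top Du|\le\Delta\|u\|^2$ holds throughout the submanifold when $u$ is kept fixed. Equality holds at the chosen amplitudes. Tangent variations therefore give $u^\top\dot Du=0$ on $O\cap H'$, and hence on $H'$. Consequently, the codimension is at least $\dim\mathcal R$.

For a real $n\times n$ matrix $E$, the variation $\dot F=FE$ gives $u^\top\dot Du=2\lambda u^\top Eu$. Thus $\mathcal R$ contains every product $u_au_b$. If two components, say $u_1$ and $u_2$, are linearly independent, their ratio takes infinitely many values. In that case
$$u_1^2,\ u_1u_2,\ u_2^2\ \text{ are linearly independent elements of }\mathcal R.\tag{9}$$
Otherwise $Du^0=\lambda u^0$ on $H'$ for a constant vector $u^0\ne0$.

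*Case (I).* Modulo $2\pi\mathbb Z^d$, translation by $\omega\tau$ maps $H$ to itself and translates its coordinates. Hence $D$ has mean zero on $H$. This excludes $u^0$, and (9) gives the bound.

*Case (II).* Put $z=e^{\mathrm i\phi_l}$ and $\zeta=e^{\mathrm i\omega_l\tau}\notin\mathbb R$. On $H'$,
$$F=B+\operatorname{Re}(A_lz),\qquad F^+:=F(\cdot+\omega\tau)=B^++\operatorname{Re}(\zeta A_lz).$$
Since $\omega_j\tau\notin2\pi\mathbb Z$, the real matrices $B$ and $B^+$ can be varied independently through $A_0$ and $A_j$.

Choose $\kappa$ with $\kappa^2=\zeta/(\mathrm i\operatorname{Im}\zeta)$. The real parts of $\kappa^2$, $\kappa^2\bar\zeta$ and $\kappa^2\bar\zeta^2$ are $1$, $0$ and $-1$. Therefore
$$D=\operatorname{Re}(Y^\top Y),\qquad Y:=\kappa(F^+-\bar\zeta F)=W+Gz,$$
where $W=\kappa(B^+-\bar\zeta B)$ and $G=\mathrm i\kappa(\operatorname{Im}\zeta)A_l$. The complex matrices $W$ and $G$ admit arbitrary independent variations. With $w=Yu$, it follows that
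$$w_au_b\in\mathcal R_{\mathbb C},\qquad zw_au_b\in\mathcal R_{\mathbb C},\qquad \operatorname{Re}(w^\top w)=\lambda\|u\|^2\tag{10}$$
for all $a,b$, where $\mathcal R_{\mathbb C}$ is the complex span of $\mathcal R$.

We first exclude $u^0$. The Fourier coefficients of $Du^0=\lambda u^0$ give
$$G^\top Gu^0=0,\qquad (W^\top G+G^\top W)u^0=0.$$
If $p\ge n$, the first equation contradicts the definition of $\mathcal A$. If $p<n$, then $G^\top$ is injective, so $Gu^0=0$ and then $Wu^0=0$. This gives $Du^0=0$, again a contradiction. Thus (9) holds.

Suppose now that $\dim\mathcal R=3$, so that (9) is a basis. Let $\mathcal V$ be the complex span of $u_1$ and $u_2$. If a trigonometric polynomial $f$ satisfies $fu_1,fu_2\in\mathcal R_{\mathbb C}$, then $f\in\mathcal V$. To see this, write $fu_b=Q_b(u_1,u_2)$ for $b=1,2$, with quadratic forms $Q_b$. The identity $u_2Q_1=u_1Q_2$ holds as an identity of binary forms, because $u_1/u_2$ takes infinitely many values. So $u_1$ divides $Q_1$.

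By (10), both $w_a$ and $zw_a$ belong to $\mathcal V$ for every $a$, and some $f=w_a$ is nonzero. Hence $\mathcal V=\operatorname{span}(f,zf)$. The only elements of $\mathcal V$ that remain in $\mathcal V$ after multiplication by $z$ are the multiples of $f$. This shows that $w=fw^0$ for a constant vector $w^0$.

Since $\mathcal V$ is closed under conjugation, it contains $\bar z\bar f$ and $\bar f$. Thus $\bar z\bar f$ is also a nonzero multiple of $f$, and $f^2$ is a constant multiple of $|f|^2\bar z$. The last identity in (10) becomes
$$\lambda\|u\|^2=|f|^2\operatorname{Re}(c\bar z)$$
for a constant $c$. The right side either vanishes identically or takes both signs. The left side does neither. Therefore $\dim\mathcal R\ge4$. ∎

### 4.1 Proof of Theorem 3

**(A)** By Lemma 8, a tuple in $\mathcal A$ with an alias satisfies the condition of Lemma 9 for some $j,l,\mathbf k,h,\tau,\Delta,O$. We may take $h\in[0,2\pi]$. We may also take $O$ to be a box with rational vertices in the coordinates $\phi_m$, $m\neq j$.

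Fix $j,l,\mathbf k$, the box, and an integer bound on $\tau$. There are countably many such choices. For each one, the tuples in question form a definable family with parameters $(h,\tau,\Delta)$.

In case (I), $\tau$ takes finitely many values, so the parameter set has dimension at most $2$. Each member of the family has codimension at least $3$. In case (II), these numbers are $3$ and $4$. By (F2), the union has positive codimension in both cases, and hence measure zero.

**(C)** Suppose there is an alias. The vector $Fv$ has zeros and is not identically zero, so some $A_mv$ with $m\ge1$ is nonzero. It also vanishes on the hyperplane $H$ of Lemma 8. Every coordinate outside the support of $\mathbf k$ varies freely on $H$, so $A_mv=0$ for those indices. Thus exactly one or two of the $A_mv$ are nonzero, contrary to (C).

**(B)** If there is an alias, the preceding argument gives an index $m_0$ in the support of $\mathbf k$ with $B_{m_0}v\ne0$. Choose $\phi\in H$ with $\phi_m=\beta_m-\omega_m\tau/2$ for every $m\ne m_0$. Then $F(\phi+\omega\tau)-F(\phi)$ is a scalar multiple of $B_{m_0}$. By Lemma 8 it annihilates $v$, so it is zero. Hence $D(\phi)=0$, which contradicts (8).

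**(D)** This part adapts the dimension count of Aeyels (1981) and Sauer et al. (1991). Let $\Sigma$ be the semialgebraic set of tuples $(X_0,\dots,X_{K-1})$ of $p\times n$ matrices such that, for some unit vector $v$ and some $\Delta>0$, all $X_kv$ vanish and
$$\|X_{k+1}^\top X_{k+1}-X_k^\top X_k\|=\Delta\qquad(0\le k\le K-2).$$
The pair $(v,\Delta)$ accounts for $n$ dimensions, and each $X_k$ lies in a linear space of dimension $p(n-1)$. Given $X_k$, the next matrix is a zero of
$$X\mapsto\det\big((X^\top X-X_k^\top X_k)^2-\Delta^2I\big).$$
This polynomial is nonzero at $X=X_k$, so it removes at least one dimension. Therefore
$$\operatorname{codim}\Sigma\ge Kp-n+(K-1)>q+K-1.$$

Consider the $C^1$ map
$$(P,\xi,t_1,\dots,t_{K-1})\mapsto\big((F_0+P)(\varphi_{t_k}(\xi))\big)_{k=0}^{K-1},\qquad t_0=0,\quad \xi\in\mathbb R^q,$$
on the open set where the $K$ points are defined and distinct. It is a submersion, because polynomials of degree less than $K$ interpolate arbitrary values at $K$ points. The preimage of $\Sigma$ is thus a finite union of manifolds, each of dimension smaller than that of the space of $P$. Its projection to that space has measure zero.

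The points of an alias are distinct, since their orbit is neither an equilibrium nor periodic. So every $P$ with an alias belongs to this null set. ∎

### 4.2 Proof of Theorem 4

Statement 2 implies statement 1, which implies statement 3 by Proposition 1. Assume (4). We claim that there is an integer $L\ge1$ such that
$$\int_s^{s+L}\tilde C^\top\tilde C\,dt\succeq\frac1LI\qquad\text{for all }s\ge0\tag{11}$$
whenever the regressors are $1/L$-close to the model. Such regressors are continuous, so they generate finitely many events on bounded intervals.

Suppose the claim is false. For each $L$ there are then $1/L$-close regressors, a time $s_L$, and a unit vector $v_L$ with
$$\int_{s_L}^{s_L+L}\|\tilde Cv_L\|^2dt<1/L.\tag{12}$$
Pass to a subsequence along which $v_L\to v$, and choose a sensor with $\Delta<r(v)$. In particular, $Fv\not\equiv0$ for this sensor. Its events divide each window $[s_L,s_L+L]$ into pieces.

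*Suppose the lengths of the pieces are unbounded.* Choose pieces whose lengths tend to infinity. Let $\sigma_L$ be the event at which the value held on the chosen piece was sent. Apply closeness to the model at time $\sigma_L$, and pass to a subsequence along which the resulting states converge to some $\xi$.

By (12), $F(\xi)v=0$. For every fixed $t$, there is eventually no event in $(\sigma_L,\sigma_L+t]$, so $\delta(\xi,\varphi_t(\xi))\le\Delta$. Hence $r(v)\le\rho(\xi)\le\Delta$, a contradiction.

*Suppose the lengths are bounded.* Let $\sigma_L+t_k^L$, with $t_0^L=0$, be the successive events in the window. Their number tends to infinity. Apply closeness at $\sigma_L$. Along a diagonal subsequence, the resulting states converge to some $\xi_0$, and $t_k^L\to t_k$ for every $k$. The increments of $(t_k)$ are bounded.

Put $\xi_k=\varphi_{t_k}(\xi_0)$. By continuity, the Gram matrices at consecutive events are at distance exactly $\Delta$. Thus $\delta(\xi_k,\xi_{k+1})=\Delta$, which forces $t_{k+1}>t_k$. Then (12) gives $F(\xi_k)v=0$ for all $k$. This is an alias, again a contradiction. The claim follows.

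It remains to apply the classical argument from PE to exponential stability. Let $b$ bound $\|\tilde C\|$ over all $1/L$-close regressors, and put
$$J=\int_s^{s+L}\|\tilde C\tilde\theta\|^2dt.$$
On this window, $\|\tilde\theta(t)-\tilde\theta(s)\|\le\gamma b\sqrt{LJ}$. By (11) and the triangle inequality,
$$L^{-1/2}\|\tilde\theta(s)\|\le(1+\gamma b^2L)\sqrt J.$$
Therefore
$$\|\tilde\theta(s+L)\|^2=\|\tilde\theta(s)\|^2-2\gamma J\le\Big(1-\frac{2\gamma}{L(1+\gamma b^2L)^2}\Big)\|\tilde\theta(s)\|^2.$$
Since $\|\tilde\theta\|$ is nonincreasing, this proves statement 2 and its robust version, with $\eta=1/L$. ∎

## 5. Examples

All examples are evaluated analytically.

**An exact threshold.** Take one sensor with $F=(\cos\phi_1,\cos\phi_2)$ and $\omega_2/\omega_1$ irrational. Case (B) and Corollary 5 apply. We show that
$$R=(1+\sqrt5)/2.$$
The range of $F$ is $[-1,1]^2$. By symmetry, take the held value to be $(x,y)\in[0,1]^2$. Put $a=(x^2+y^2)/2$, $b=xy$ and $g=(\sqrt5-1)/2$. The Gram distance from $(x,y)$ to $(1,-1)$ is $1-a+\sqrt{a^2+1+2b}$. Since $2a\le1+b^2$ and $g+g^2=1$, we have $(a+g)^2\le a^2+1+2b$. Hence $R\ge1+g$.

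For the held value $(1,0)$, the Gram difference is bounded below by $-I$. Its largest eigenvalue is convex in the new regressor value and equals $1+g$ at the four vertices of the square. Thus $R=1+g$.

The estimator therefore converges from all initial conditions exactly when $\Delta<1.618\ldots$, whatever the gain. The condition of Méndez-Castillo et al. (2026) allows at most $1/4$.

For $F=(\cos\phi_1,\varepsilon\cos\phi_2)$ with $\varepsilon>0$, that condition allows at most $\varepsilon^2/4$, whereas (6) gives $R\ge1/2$. With $\omega_1=1$, $\Delta=0.4$ and small $\varepsilon$, the inter-event times have a positive lower bound independent of $\omega_2$. Convergence thus persists arbitrarily far below the Nyquist rate.

**The random model of Méndez-Castillo et al.** Their regressors are $2\times5$ matrices with entries $A+B\sin\omega t+C\cos\omega t$, with parameters uniform on $[0,3]$. If the draws are independent across entries, then nonresonance, PE and case (B) hold almost surely. By (6), the estimator is exponentially stable for every gain whenever
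$$\Delta_i<\tfrac12\big(\max\|F_i\|^2-\min\|F_i\|^2\big)\qquad\text{for all }i.$$
Their particular draw is not reported. At the mean amplitudes $A=B=C=1.5$, the right side equals $5(1.5+1.5\sqrt2)^2>65$, which covers their whole tested range.

**Periodic regressors can alias robustly.** Let $C(t)=(2+\cos(t+\phi_0),0,0)$, and let $x(t)\in[1,9]$ be the square of its first entry. Here $R=4$. Take $\Delta=3$, and start with $x=6.5$ and $x$ increasing. The next event occurs at a time $t_1$ where $x=3.5$ and $x$ is decreasing. The following event occurs at $t=2\pi$. Both crossings are transversal.

Now perturb $\Delta$ and $\phi_0$ slightly, and add a $C^1$-small $2\pi$-periodic term to $C$. The event at $t_1$ moves only slightly. After it, the Gram distance stays below $\Delta$ until $t$ is near $2\pi$. There it is strictly increasing, because the eigenvalue of largest modulus is simple. By periodicity and the symmetry of the distance, it equals $\Delta$ at exactly $t=2\pi$.

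The sensor therefore alternates between two row vectors in $\mathbb R^3$, and the estimator fails although $\Delta<R$. For every $d\ge1$, these perturbations include an open set of PE multisines with $\omega=(1,2,\dots,d)$. Case (A) thus needs both $d\ge2$ and a restriction on resonances.

**Exceptional amplitudes exist.** Let $\omega=(1,\omega_2)$ with $\omega_2>5$ irrational. Put $g=\cos\phi_1-\cos\phi_2$ and
$$F=\begin{bmatrix}\cos\phi_1\quad\sin\phi_1\quad0\\ \varepsilon g\,I_3\end{bmatrix}.$$
This regressor is PE and has $R\ge1$. For every $v\neq0$, the signal $Fv$ contains both tones.

Let $\tau=2\pi/(\omega_2-1)<\pi/2$. Starting from $\phi_1=\phi_2$, the Gram distance after a time $t\le\pi/2$ is $\sin t+\varepsilon^2g^2$. For small $\varepsilon>0$, it increases strictly up to a time beyond $\tau$. With $\Delta=\sin\tau<R$, every event therefore occurs at $\phi_1=\phi_2$ modulo $2\pi$, where the third column of $F$ vanishes. So the null set in (A) can be nonempty, and (C) cannot allow directions with two tones.

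## 6. Conclusion

For the regressor classes of Theorem 3, silence of the sensors is the only obstacle to exponential convergence of the regressor-driven estimator. Condition (4) describes the admissible thresholds exactly. For the multisine classes it depends only on the ranges of the regressors, which accounts for convergence at thresholds far above the excitation level.

The convergence rate and the robustness margin come from a compactness argument and are not explicit. Finding quantitative bounds remains open. So does extending case (A) to every spectrum that contains two incommensurate frequencies, with rational relations allowed among the others.
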